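# Vector Privacy Signaling Games with Binary Alphabets: Quadratic Exponents below the Min-Entropy for Almost Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the privacy signaling game of Stavrou, Sarıtaş and Skoglund when the encoder observes $n$ independent pairs of public and private bits and sends one of $M\approx e^{nR}$ messages. Utility is mutual information. Privacy is measured by Hamming distortion ($k=0$) or by log-loss on all sets of $k\ge1$ private bits. For a nondegenerate source, a fixed sequence of message sizes, and almost every public prior whose min-entropy exceeds $R$, we show that the Stackelberg payoff misses the ideal of full information and no leakage by at least
$$\exp\Big(-\frac{2A(R)+o(1)}{k+1}\,n^2\Big),\qquad A(R)=\int_0^1(h(t)-R)^+\,dt,$$
where $h$ is the binary entropy. This bound is attained for $k\le1$ at all such rates, and for every $k$ with single-bit transmission. In these cases, under log-loss, the same exponent governs approximate Nash equilibria with a one-to-one public decoder. As a consequence, the best bit extracted from $n$ tosses of almost any known coin has bias $e^{-(1/2+o(1))n^2}$. The main tool is a sharp metric theorem on simultaneous small values of an integer polynomial and its derivatives, when the degree grows and the coefficients are bounded by scaled binomial coefficients.

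## I. Introduction

A user who reports data to a service provider wants the report to be informative, yet useless for inferring some correlated secret. Stavrou, Sarıtaş and Skoglund [1] modeled this conflict as a game with one public bit, one private bit and one transmitted bit. They singled out vector messages as the main open question, and proposed log-loss as another privacy criterion. We treat both extensions, at rates below the min-entropy of the public source.

### A. Motivational Example

Suppose a smart meter records, in each of $n$ time slots, whether consumption is high and whether anyone is at home. Consumption is high with probability $p$. The meter then sends one bit, which ideally carries a full bit of information about consumption and none about presence.

The parity of the consumption bits misses this ideal by an amount exponentially small in $n$. But the meter has much more freedom. For each $j$ it can decide how many of the $\binom nj$ patterns with $j$ high slots are mapped to $1$, which gives $e^{(1/2+o(1))n^2}$ choices. The probability of sending $1$ is then a polynomial in $p$, and the leakage is governed by the derivatives of that polynomial. The value of the game thus depends on how accurately an integer polynomial and its derivatives can be tuned at one point.

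### B. Literature review

Signaling without and with commitment goes back to [2] and [3]. Privacy versions appear in [4] and, for Gaussian vectors with quadratic costs, in [5]. The game in [1] is solved for $n=1$ and symmetric encoders. It is known that per-symbol privacy is cheap on long blocks, both for distortion [6] and for independence from each sample [7]. These results do not determine the gap to the ideal payoff at a limited rate.

Without privacy, our encoder is a fixed-length generator of uniform random numbers [8]. The error estimates that we know for this problem are on the scale $e^{-cn}$ [9], [10]. Functions of fair bits that are independent of any $k$ inputs are the resilient functions of [11].

For polynomials of fixed degree, small values at almost every point are described by Sprindžuk's theorem [12], and small derivatives are treated in [13], [14]. For growing degree, the bounds in [15] and [16, Ch. 8] give the order $n^2$ for the logarithm of the value, but not the constant.

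We borrow several ideas. Lemma B.1 adapts the essential and inessential domains of [12]. Lemma B.2 follows the multislicing method of Bénard and He [17]. Lemma 2 uses the transference argument of [18], and Lemma 3 uses the device of multiplying by powers of the variable, as in [19].

### C. Contributions

Items (i)–(iii) concern a fixed sequence of message sizes and almost every public prior with min-entropy above the rate. Items (i) and (ii) also assume a nondegenerate source.

- **(i)** We determine the exponent of the Stackelberg deficit for Hamming distortion and for per-symbol log-loss, which halves it. For single-bit transmission and log-loss on $k$-tuples, the deficit is $e^{-(1+o(1))n^2/(k+1)}$ (Theorem 2).
- **(ii)** Under log-loss there is no exact Nash equilibrium with a one-to-one public decoder for large $n$. In the cases of (i), we find the exponent of the least tolerance that restores existence (Theorem 3).
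- **(iii)** We find the exponent of the optimal error of fixed-length random number generation from a biased coin (Corollary 1).
- **(iv)** We prove that, at almost every point, the pigeonhole bound for simultaneous small values of $P,P',\dots,P^{(k)}$ is sharp over binomial coefficient boxes of growing degree (Theorem 1).

## II. Problem formulation and preliminaries

Logarithms are natural. Implied constants may depend on fixed parameters, but not on $n$.

The pairs $(\mathbf x_i,\mathbf y_i)\in\{0,1\}^2$, $1\le i\le n$, are i.i.d., with $\mathbf x_i$ private and $\mathbf y_i$ public. Put
$$p=\mathbf P(\mathbf y_i=1)\in(0,1),\quad q=1-p,\quad \pi_y=\mathbf P(\mathbf x_i=1\mid \mathbf y_i=y),\quad H_\infty=-\log\max\{p,q\}.$$
The encoder is an arbitrary channel from $(\mathbf x^n,\mathbf y^n)$ to $\mathbf z\in\{1,\dots,M\}$, where $2\le M\le2^n$. The public decoder is a channel from $\mathbf z$ to $\hat{\mathbf y}\in\{0,1\}^n$. The private decoder incurs a loss $L$ of one of the following kinds.

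- *Order $k=0$ (Hamming).* It outputs $\hat{\mathbf x}^n$, and $L=\sum_i\mathbf P(\hat{\mathbf x}_i\ne\mathbf x_i)$.
- *Order $k\ge1$ (log-loss).* It outputs a distribution $\nu_S(\cdot|\mathbf z)$ for each set $S$ of $k$ coordinates, and $L=\sum_S\mathbf E\{-\log\nu_S(\mathbf x_S|\mathbf z)\}$.

For a weight $\rho>0$, the encoder and the receiver respectively maximize
$$J^e=I(\mathbf y^n;\hat{\mathbf y})+\rho L,\qquad J^d=I(\mathbf y^n;\hat{\mathbf y})-L .$$
In the Stackelberg game the encoder commits first and the receiver responds optimally. A profile is an $\varepsilon$-Nash equilibrium if no unilateral deviation gains more than $\varepsilon$.

Let $L_0$ be the least loss achievable without a message. The *leakage* of an encoder is $\Lambda=L_0-\min L\ge0$. Under log-loss, $\Lambda=\sum_{|S|=k}I(\mathbf x_S;\mathbf z)$. The *deficit* is
$$\Delta_k=\min_{\text{encoders}}\big\{\log M-I(\mathbf y^n;\mathbf z)+\rho\Lambda\big\}.\tag{1}$$

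For real $\sigma$, let $\mathcal B_n(\sigma)$ be the set of real polynomials $\sum_{j=0}^nb_jw^j$ with $|b_j|\le e^{-\sigma n}\binom nj$. Let $K_n(\sigma)=\mathcal B_n(\sigma)\cap\mathbb Z[w]$. Since $e^{nh(j/n)}/(n+1)\le\binom nj\le e^{nh(j/n)}$,
$$\log\#K_n(\sigma)=A(\sigma)n^2+o(n^2),\qquad A(\sigma)=\int_0^1(h(t)-\sigma)^+dt .$$
The function $A$ is continuous and strictly decreasing on $(-\infty,\log2]$, and $A(\sigma)=\frac12-\sigma$ for $\sigma\le0$. Given a point $\xi>0$, we write
$$|F|_k=\max_{0\le j\le k}|F^{(j)}(\xi)|.$$
In the game, $\xi=p/q$. The weight enumerator of $C\subseteq\{0,1\}^n$ is $W_C(w)=\sum_{y\in C}w^{|y|}$, and we put $T(w)=(1+w)^n/M$.

## III. Main Results

**Assumption 1** (Nondegenerate source). If $k=0$, then $\mathbf P(\mathbf x_i=1)\ne\frac12$. If $k\ge1$, then $\pi_0\ne\pi_1$.

**Remark 1** (Comments on Assumption 1). The first condition makes the best blind guess unique. The second says that the two messages are dependent. No symmetry is imposed on the encoder.

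We first translate the game into a question about polynomials.

**Lemma 1** (Characterization). The encoder's Stackelberg payoff is $\log M+\rho L_0-\Delta_k$. Moreover, for $C\subseteq\{0,1\}^n$, $0\le s\le n$ and $\xi=p/q$,
$$\sum_{|S|=s}\Big(\mathbf E\Big\{1_C(\mathbf y^n)\prod_{i\in S}\mathbf y_i\Big\}-\frac{p^s}M\Big)=\frac{q^n\xi^s}{s!}\,(W_C-T)^{(s)}(\xi).\tag{2}$$

*Proof.* See Appendix A.

The next theorem is the core of the paper.

**Theorem 1** (Small values). For almost every $\xi>0$, every $k\ge0$ and every $\sigma<\log2$,
$$\min_{0\ne P\in K_n(\sigma)}|P|_k=\exp\Big(-\frac{A(\sigma)}{k+1}\,n^2+o(n^2)\Big).$$

*Proof.* See Appendix B.

It has two consequences, one for each direction of the coding theorem.

**Lemma 2** (Approximation: Converse). Fix a sequence $M=M_n\ge2$ with $\log M_n=O(n)$. For almost every $\xi>0$, every $k\ge0$ and every $\sigma<\log2$,
$$\min_{W\in K_n(\sigma)}|W-T|_k\ge\exp\Big(-\frac{A(\sigma)}{k+1}\,n^2-o(n^2)\Big).$$

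*Proof.* See Appendix C.

**Lemma 3** (Approximation: Achievability). Let $p<\frac12$, and suppose that $\xi=p/q$ satisfies Theorem 1. Fix $k\ge0$ and $\sigma,\eta,\epsilon>0$ with $\sigma+\eta<H_\infty$. For all large $n$ and every real polynomial $F$ with $|F|_k\le e^{\eta n}$, there is $P\in K_n(\sigma)$ with
$$|P-F|_k\le\exp\Big(-\Big(\frac{A(\sigma)}{k+1}-\epsilon\Big)n^2\Big).$$

*Proof.* See Appendix D.

We can now state the results on equilibria.

**Theorem 2** (Stackelberg). Fix a sequence $M_n\ge2$ with $\frac1n\log M_n\to R$. For almost every $p$ with $R<H_\infty$, the following hold for all $\rho>0$, $k\ge0$ and $(\pi_0,\pi_1)$ satisfying Assumption 1.

- **(i)** $\Delta_k\ge\exp\big(-\frac{2A(R)}{k+1}n^2-o(n^2)\big)$.
- **(ii)** If $k\le1$, or if $M_n=2$ for all $n$, then
$$\lim_{n\to\infty}\frac1{n^2}\log\frac1{\Delta_k}=\frac{2A(R)}{k+1}.$$
This exponent is attained by deterministic encoders that observe only $\mathbf y^n$.

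*Proof.* See Appendix E.

An uninformative Nash equilibrium always exists, so we consider profiles in which the public decoder keeps the whole message.

**Theorem 3** (Nash). In the setting of Theorem 2, let $k\ge1$. Let $\varepsilon_n$ be the infimum of the $\varepsilon$ for which there is an $\varepsilon$-Nash equilibrium whose public decoder is a one-to-one map. Then, for large $n$,
$$\frac{\Delta_k}{2(1+\rho)}\le\varepsilon_n\le\max\{1,1/\rho\}\,\Delta_k .$$
In particular $\varepsilon_n>0$, and in the cases of Theorem 2(ii) it has exponent $2A(R)/(k+1)$.

*Proof.* See Appendix F.

**Corollary 1** (Random number generation). Fix $M_n$ as in Theorem 2. For almost every $p$ with $R<H_\infty$, the least total variation distance between a function of $\mathbf y^n$ and the uniform distribution on $M_n$ points is $\exp(-A(R)n^2+o(n^2))$.

*Proof.* See Appendix E.

**Remark 2** (Technical comments).

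**(TC1)** The exceptional null set cannot be removed. Let $M=2$. For $p=\frac12$, parity gives $\Delta_k=0$ once $n>\max\{k,1\}$. For $p=\frac13$, every set $C$ has $|\mathbf P(C)-\frac12|\ge3^{-n}/2$, so $\Delta_k\ge e^{-O(n)}$ by (10) below.

**(TC2)** The rate condition is also needed. If $R>H_\infty$, the likeliest string alone has probability far above $1/M$, and (10) again gives $\Delta_k\ge e^{-O(n)}$.

**(TC3)** A typical message offers about $e^{A(R)n^2}$ weight enumerators. This freedom is shared equally among $k+1$ constraints: one for uniformity, and one for each order of privacy. Hamming privacy takes no share because it imposes only inequalities.

**Remark 3** (Connection to similar work). In [1], the form of the solution is decided by comparing sums of the prior probabilities, and can depend on $\rho$. Here the exponent depends on neither $\rho$ nor the correlation. It depends on $p$ only through the condition $R<H_\infty$ and the null set.

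## IV. Numerical Results

If $R=h(t)$ with $0<t<\frac12$, direct integration gives
$$A(R)=\tfrac12-t-t(1-t)\log\frac{1-t}t .$$
The table evaluates the limit in Theorem 2(ii) from this formula. Each column applies to almost every prior with $H_\infty>R$.

| $R$ (nats) | 0 | 0.199 | 0.325 | 0.500 | 0.611 |
|---|---|---|---|---|---|
| Hamming | 1 | 0.620 | 0.404 | 0.156 | 0.044 |
| Log-loss, $k=1$ | 0.5 | 0.310 | 0.202 | 0.078 | 0.022 |

The example simulated in [1] has $p=\frac12$ and is exceptional. Almost every small perturbation of it falls under Theorem 2.

## V. Conclusion and Future Research

For almost every binary prior and rates below the min-entropy, we found how closely the vector game approaches its ideal payoff under Hamming distortion and per-symbol log-loss. For single-bit transmission we did so for every order of log-loss.

For $k\ge2$ and $M>2$ we proved only the converse. A matching construction would follow from suitable partitions of each weight class into $k$-designs. Larger alphabets lead to polynomials in several variables and remain open, as does the efficient construction of the encoders.

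## Appendix A: Proof of Lemma 1

By data processing, and since $M\le2^n$, every optimal response has $I(\mathbf y^n;\hat{\mathbf y})=I(\mathbf y^n;\mathbf z)$ and $L=L_0-\Lambda$. This gives the first claim.

A string $y$ has probability $q^n\xi^{|y|}$, and $\sum_{|S|=s}\prod_{i\in S}y_i=\binom{|y|}s$. So the expectations in (2) sum to $q^n\xi^sW_C^{(s)}(\xi)/s!$. Since $1+\xi=1/q$, the same expression with $T$ in place of $W_C$ equals $\binom nsp^s/M$. ∎

## Appendix B: Proof of Theorem 1

Fix $\sigma<\log2$ and a compact interval $I\subset(0,\infty)$. For $P\in K_n(\sigma)$, the Mahler measure $\mathcal M(P)$ is at most $e^{O(n)}$, and so is each fixed derivative near $I$. The upper bound in the theorem follows by applying the pigeonhole principle to $K_n(\sigma')$, with $\sigma'$ slightly larger than $\sigma$.

For the lower bound, we first treat many derivatives, where a resultant argument is asymptotically sharp. We then transfer the precision to the first $k+1$ derivatives by an entropy argument.

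### 1) Many derivatives

**Lemma B.1.** Let $m\ge1$ and $g>0$ satisfy $m^2g>2A(\sigma)$. For almost every $\xi\in I$ and all large $n$, no nonzero $P\in K_n(\sigma)$ satisfies $|P^{(j)}(\xi)|\le e^{-(m-j)gn^2}$ for all $0\le j<m$.

*Proof.* Put $\Gamma=gn^2$ and $\delta=n^{-2}$. The *depth* of $\alpha\in\mathbb C$ at $\xi$ is $\min\{\Gamma,\log^+(\delta/|\alpha-\xi|)\}$.

*Step 1: an exceptional set.* Consider nonconstant irreducible $Q\in\mathbb Z[w]$ with positive leading coefficient, degree $d\le n$, and $\mu=\lceil\log\mathcal M(Q)\rceil\le C_1n$. Here $C_1$ is large enough to include all factors of members of $K_n(\sigma)$. Order the roots of each $Q$ once and for all. The *type* of $(Q,\xi)$ records:

- $d$, $\mu$ and the leading coefficient;
- for each root, the square containing it in a fixed grid of side $\delta/(2n)$;
- for each root, the integer part of its depth at $\xi$.

Fix $d$ and $\mu$. There are at most $e^\mu$ leading coefficients and $(\Gamma+1)^d$ lists of depths. By first choosing the numbers $\lceil\log^+|\alpha_i|\rceil$, whose sum is at most $\mu+d$, we see that there are at most $(\mu+1)^d(Cn^6)^de^{2\mu+2d}$ lists of squares. So there are at most $e^{\theta/2}$ types, where
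$$\theta=\theta_Q=C_0(d\log n+\mu)$$
and $C_0$ is a large constant.

Take a type whose largest recorded depth $c$ exceeds $\theta$, and cut $I$ into intervals of length $\delta e^{\theta-c}$. Call an interval *sparse* if at most $n$ polynomials have this type at some point of it. A point at which $Q$ has this type is within $\delta e^{-c}$ of a root of $Q$. Hence the points of sparse intervals at which the type occurs have total measure $O(n^2e^{-\theta})$. Summing over all types gives $O(n^{-2})$ if $C_0$ is large. By Borel–Cantelli, almost every $\xi$ avoids these points for all large $n$. Fix such a $\xi$, and suppose that $P$ violates the lemma.

*Step 2: the roots of $P$ are deep.* Let $c_i$ be the depths of the roots of $P$. Taylor's formula gives $|P|\le e^{-m\Gamma+O(n)}$ on the circle of radius $\delta e^{-\Gamma}$ about $\xi$. Averaging $\log|P|$ over this circle yields $\sum_ic_i\ge m\Gamma-O(n\log n)$.

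For a root of the irreducible factor $Q$, put $c_i'=(c_i-2\theta_Q)^+$. Let $N(u)$ count the roots of $Q$ of depth greater than $u$. Two roots of $Q$ satisfy
$$|\alpha_i-\alpha_j|\le2\max\{1,|\alpha_i|\}\max\{1,|\alpha_j|\}\,e^{-\min\{c_i,c_j\}}.$$
The discriminant of $Q$ is a nonzero integer, so $\int_0^\infty N(N-1)\,du\le d^2+2d\mu\le d\theta$. By Cauchy–Schwarz, the roots of $Q$ satisfy
$$\sum_i(c_i-c_i')=\int_0^{2\theta}N\,du\le2\theta+\theta\sqrt{2d}\le4\theta\sqrt n .$$
The numbers $\theta_Q$ sum to $O(n\log n)$ over the factors of $P$, counted with multiplicity. Hence $\sum_ic_i'\ge m\Gamma-o(n^2)$. Since $0\le c_i'\le\Gamma$,
$$\sum_{i,j}\min\{c_i',c_j'\}\ge\frac1\Gamma\Big(\sum_ic_i'\Big)^2\ge m^2\Gamma-o(n^2).\tag{3}$$

*Step 3: a coprime companion.* Write $P=P_1P_2$ in $\mathbb Z[w]$. Here $P_1=a\prod_{i=1}^d(w-\alpha_i)$ is the product, with multiplicity, of the irreducible factors having a root with $c_i'>0$, and $d$ now denotes its degree.

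For each such factor $Q$, the interval containing $\xi$ is not sparse. So some $\tilde Q$ that does not divide $P$ has the same type at a point of that interval. Replacing each $Q$ by $\tilde Q$ gives an integer polynomial $\tilde P_1=a\prod_i(w-\tilde\alpha_i)$, coprime to $P_1$, with $|\alpha_i-\tilde\alpha_i|\le\delta/n$. If $c_i'>0$, both $\alpha_i$ and $\tilde\alpha_i$ are within $2\delta e^{\theta+1-c_i}\le\frac12\delta e^{-c_i'}$ of $\xi$. Therefore, for all $i,j$,
$$|\alpha_i-\tilde\alpha_j|\le(1+1/n)\max\{|\alpha_i-\alpha_j|,\delta\}\,e^{-\min\{c_i',c_j'\}}.$$
The resultant $a^{2d}\prod_{i,j}(\alpha_i-\tilde\alpha_j)$ is a nonzero integer. With (3) this gives
$$m^2\Gamma\le2\mathcal E+o(n^2),\qquad\mathcal E=d\log a+\sum_{i<j}\log\max\{|\alpha_i-\alpha_j|,\delta\}.\tag{4}$$

*Step 4: bounding $\mathcal E$.* Choose $\beta_i$ independently and uniformly on the circles $|\beta_i-\alpha_i|=\delta$. The mean of $\log|\beta_i-\beta_j|$ is at least $\log\max\{|\alpha_i-\alpha_j|,\delta\}$. So some choice has $a^d\prod_{i<j}|\beta_i-\beta_j|\ge e^{\mathcal E}$.

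Put $Q_i=aP_2\prod_{j\ne i}(w-\beta_j)$. The $d\times(n+1)$ coefficient matrix of the $Q_i$ is a product of two matrices. The first is square, with determinant of modulus $a^d\prod_{i<j}|\beta_i-\beta_j|$. The second is the integer matrix of $P_2,wP_2,\dots,w^{d-1}P_2$, which has rank $d$. So some $d\times d$ minor has modulus at least $e^{\mathcal E}$.

On the other hand, $|w-\beta_j|\le(1+1/n)\max\{|w-\alpha_j|,1/n\}$. Thus $|Q_i(w)|$ is at most $en$ times the geometric mean of $|P|$ on the circle of radius $1/n$ about $w$. This gives
$$|Q_i(w)|\le e^2n\,e^{-\sigma n}(1+|w|)^n .$$
By Cauchy's estimate, the $j$th coefficient of $Q_i$ is at most $e^2n\,e^{n(h(j/n)-\sigma)}$ in modulus. Every minor is therefore at most $\exp(A(\sigma)n^2+o(n^2))$. Now (4) contradicts $m^2g>2A(\sigma)$ for large $n$. ∎

### 2) An entropy inequality

We use the following form of the Brascamp–Lieb inequality. Let $\phi_1,\dots,\phi_N:\mathbb R^D\to\mathbb R^r$ be linear surjections and let $c=D/(Nr)$. Suppose that $\dim U\le c\sum_i\dim\phi_iU$ for every subspace $U$. Then the Brascamp–Lieb constant $\mathrm{BL}$ is finite [20], and by [21] differential entropy satisfies
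$$\mathsf h(X)\le c\sum_i\mathsf h(\phi_iX)+\log\mathrm{BL}\tag{5}$$
for every $X$ with a bounded, compactly supported density.

Identify $\mathbb R^D$ with the polynomials of degree less than $D$. Let $1\le r<D$, $N=D^3$, and $\phi_iG=(G(s_i),\dots,G^{(r-1)}(s_i))$ for distinct $s_i\in[0,1]$. If $0<\dim U=u<D$, then $\dim\phi_iU=\min\{r,u\}$ unless $s_i$ is one of the fewer than $D^2$ zeros of the Wronskian of $U$. Hence
$$c\sum_i\dim\phi_iU\ge\frac Dr\Big(1-\frac1D\Big)\min\{r,u\}\ge u .$$
For $U=\mathbb R^D$ there is equality, so (5) applies.

The constant $\mathrm{BL}$ is a supremum over Gaussian inputs [22], hence semialgebraic in $(s_i)$. It is locally bounded where it is finite [23]. Its supremum over $\delta$-separated tuples is thus a finite semialgebraic function of $\delta$, and grows at most polynomially in $1/\delta$. So $\log\mathrm{BL}=O(\log n)$ for $n^{-2}$-separated points.

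Now let $P$ be uniform on $K_n(\sigma)$. For $\mathbf t=(t_0,\dots,t_{m-1})$ define
$$\Pi(\xi,\mathbf t)=\big(\lfloor e^{t_jn^2}P^{(j)}(\xi)\rfloor\big)_{0\le j<m},\qquad f(\mathbf t)=\operatorname*{ess\,inf}_{\xi\in I}\ \liminf_{n\to\infty}\frac{H(\Pi(\xi,\mathbf t))}{n^2}.$$
The function $f$ is Lipschitz, and deleting a last entry equal to $0$ does not change it.

We consider vectors with $a\ge0$ *frozen* entries followed by $D\ge2$ *active* entries with common gap $g>0$:
$$\mathbf t=(\tau,\dots,\tau,\ t_a,\ t_a-g,\ \dots,\ t_a-(D-1)g).$$
The *slack* of $\mathbf t$ is $g-t_{m-1}$ if $a=0$, and $g-\max\{t_{m-1},\tau-t_a\}$ otherwise. Put $v_i=\frac{D-1}2-i$ for $0\le i<D$. Let $\mathbf v$ and $\mathbf 1$ vanish on the frozen entries and equal $(v_i)$ and $(1,\dots,1)$ on the active ones.

**Lemma B.2.** If $\ell>0$ and the slack is at least $D\ell$, then
$$f(\mathbf t+\ell\mathbf v)\ge\frac1D\sum_{i=0}^{D-1}f(\mathbf t+\ell v_i\mathbf 1).\tag{6}$$

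*Proof.* Cover $I$ by consecutive intervals of length $e^{-gn^2}$. In one of them write $\xi=\xi_0+se^{-gn^2}$ with $0\le s\le1$, and put $G(s)=e^{t_an^2}P^{(a)}(\xi)$. Then $G^{(i)}(s)=e^{t_{a+i}n^2}P^{(a+i)}(\xi)$ for $i<D$. The slack has two effects.

- We have $|G^{(D)}|\le e^{-D\ell n^2+O(n)}$. So, at all precisions used below, $G$ can be replaced by its Taylor polynomial of degree less than $D$.
- For $j<a$, Taylor's formula expresses $e^{\tau n^2}P^{(j)}(\xi)$ as a bounded combination of the frozen quantities at $\xi_0$, plus an iterated integral of $G$ multiplied by at most $e^{-D\ell n^2}$.

The same holds with $\xi$ and $\xi_0$ interchanged. In the rest of this proof, "determines" means up to $O(1)$ possible values. Since $|v_i|<D/2$, the variables $\Pi(\xi,\mathbf t+\ell v_i\mathbf 1)$ and $\Pi_i:=\Pi(\xi_0,\mathbf t+\ell v_i\mathbf 1)$ determine each other.

For $1\le r<D$ put
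$$\Xi_r(s)=\big(\lfloor e^{\ell v_{r-1}n^2}G^{(i)}(s)\rfloor\big)_{0\le i<r}.$$
The variable $\Pi(\xi,\mathbf t+\ell\mathbf v)$ determines $\Pi_{D-1}$ and every $\Xi_r(s)$. Also, $\Pi_r$ determines $\Pi_{D-1}$ and every $\Xi_{r'}(s)$ with $r'>r$. The chain rule, in the order $\Pi_{D-1},\Xi_{D-1},\dots,\Xi_1$, gives
$$H(\Pi(\xi,\mathbf t+\ell\mathbf v))\ge H(\Pi_{D-1})+\sum_{r=1}^{D-1}H(\Xi_r(s)\mid\Pi_r)-O(1).\tag{7}$$

Take $N=D^3$ points $s_i$ that are $n^{-2}$-separated. Let $X$ be the active part of $\Pi_{r-1}$ plus an independent uniform point of $[0,1)^D$, read as the derivatives at $0$ of a polynomial. Then
$$\mathsf h(X\mid\Pi_r)=H(\Pi_{r-1}\mid\Pi_r)\ge H(\Pi_{r-1})-H(\Pi_r).$$
Moreover $\phi_iX$ is within $O(1)$ of $\Xi_r(s_i)$, so $\mathsf h(\phi_iX\mid\Pi_r)\le H(\Xi_r(s_i)\mid\Pi_r)+O(1)$. Applying (5) conditionally on $\Pi_r$, we get
$$\frac1N\sum_iH(\Xi_r(s_i)\mid\Pi_r)\ge\frac rD\big(H(\Pi_{r-1})-H(\Pi_r)\big)-O(\log n).$$
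After summation by parts, the average of the right side of (7) over the $N$ points is at least $\frac1D\sum_iH(\Pi_i)-O(\log n)$.

Consequently, for large $n$, the set of $s$ at which
$$H(\Pi(\xi,\mathbf t+\ell\mathbf v))<\frac1D\sum_iH(\Pi(\xi,\mathbf t+\ell v_i\mathbf 1))-n$$
contains no $N$ points that are $n^{-2}$-separated. It therefore has measure $O(n^{-2})$, and so does the corresponding subset of $I$. Borel–Cantelli gives (6). ∎

### 3) Transferring the precision

We claim that $f$ is nondecreasing along any segment in direction $\mathbf v$ whose interior has positive slack. By continuity it suffices to treat a compact segment on which the slack is bounded below.

Let $f_\eta(\mathbf t)=\int f(\mathbf t+u\mathbf 1)\chi_\eta(u)\,du$, where $\chi_\eta$ is a smooth probability density on $[-\eta,\eta]$. For small $\eta$ and $\ell$, the function $f_\eta$ satisfies (6) on the segment. It has a bounded second derivative in direction $\mathbf 1$, and $\sum_iv_i=0$. Hence
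$$f_\eta(\mathbf t+\ell\mathbf v)\ge f_\eta(\mathbf t)-O_\eta(\ell^2).$$
Sum over $O(1/\ell)$ steps, let $\ell\to0$, and then let $\eta\to0$. This proves the claim.

Now fix $\tau>A(\sigma)/(k+1)$. Start from $\mathbf t=(mg,(m-1)g,\dots,g)$, where $g$ is chosen so that the entries sum to $(k+1)\tau$. For large $m$ we have $mg<\tau$ and $m^2g>2A(\sigma)$. Apply Lemma B.1, with a slightly smaller $\sigma$, to differences of members of $K_n(\sigma)$. It shows that $\Pi(\xi,\mathbf t)$ is injective in $P$ for almost every $\xi$ and large $n$. So $f(\mathbf t)=A(\sigma)$.

Declare all entries active and move in direction $\mathbf v$. When the first active entry reaches $\tau$, freeze it. When the last one reaches $0$, delete it. Then continue with the new $\mathbf v$.

The slack is nonnegative at the start of each stage. It then increases, because the gap and the first active entry grow while the last entry decreases. The sum of the entries remains $(k+1)\tau$, so there is never exactly one active entry in $(0,\tau)$. After finitely many stages we reach $(\tau,\dots,\tau)\in\mathbb R^{k+1}$. Therefore
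$$f(\tau,\dots,\tau)\ge A(\sigma)\qquad\text{whenever }(k+1)\tau>A(\sigma).\tag{8}$$

### 4) Conclusion

Almost every $\xi$ satisfies the entropy bound (8) for all $k$ and all rational parameters $\sigma,\tau$. Fix such a $\xi$ and an arbitrary $\sigma<\log 2$. Suppose that for infinitely many $n$ some nonzero $Q\in K_n(\sigma)$ has $|Q|_k\le e^{-\tau_1n^2}$, where $\tau_1>A(\sigma)/(k+1)$.

Choose a small $\eta>0$ and rationals $\sigma'<\sigma/(1+\eta)$ and $\tau$ with
$$A(\sigma')/(k+1)<\tau<\tau_1/(1+\eta)^2.$$
Put $N=n+\lceil\eta n\rceil$. Let $P$ and $V$ be independent and uniform on $K_N(\sigma')$ and $K_{N-n}(0)$. Vandermonde's identity gives $QV\in K_N(\sigma')$, and $|QV|_k\le e^{-\tau N^2}$ for large $n$.

Let $\Pi$ be the quantized derivatives of $P$ at precision $e^{-\tau N^2}$. Then $P+QV$ determines $\Pi$ up to $O(1)$ values, so
$$H(P+QV)\ge H(\Pi)+H(V)-O(1)\ge A(\sigma')N^2+\tfrac12\eta^2n^2-o(n^2).$$
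But $P+QV$ is an integer point of $2\mathcal B_N(\sigma')$, so its entropy is at most $A(\sigma')N^2+o(n^2)$. This contradiction proves Theorem 1. ∎

## Appendix C: Proof of Lemma 2

Fix $k$, $\sigma$, a compact interval $I\subset(0,\infty)$, $\tau>A(\sigma)/(k+1)$ and $\epsilon>0$. Let $\Omega_n$ be the set of $\xi\in I$ at which $|W-W'|_k>2e^{-\tau n^2}$ for all distinct $W,W'\in K_n(\sigma)$. By Theorem 1, almost every $\xi\in I$ lies in $\Omega_n$ for large $n$.

For each $W\in K_n(\sigma)$, the set $\{\xi\in I:|W-T|_k\le e^{-\tau n^2}\}$ is a finite union of intervals. From all these components, select a subfamily with the same union that covers each point at most twice.

The constant coefficient of $W-T$ has modulus at least $1/M$, so $\sup_I|W-T|\ge e^{-O(n)}$. Thus no component is all of $I$. Each component $B$ therefore has an endpoint at which some $(W-T)^{(j)}$, $j\le k$, has modulus $e^{-\tau n^2}$. By the Remez inequality, the part of $B$ where $|W-T|_k\le e^{-(\tau+\epsilon)n^2}$ has measure at most $4e^{-\epsilon n}|B|$.

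At a point of $B\cap\Omega_n$, no $W'\ne W$ can satisfy this inequality. So the points of $\Omega_n$ at which some member of $K_n(\sigma)$ satisfies it have measure at most $8|I|e^{-\epsilon n}$. Apply Borel–Cantelli for countably many choices of the parameters, and use the continuity of $A$. ∎

## Appendix D: Proof of Lemma 3

Note that $H_\infty\le h(p)$. Choose $\sigma_1\in(\sigma,H_\infty)$ close to $\sigma$, and then a small $\beta>0$, so that
$$(1-\beta)\sigma_1-2\beta>\sigma,\qquad h\Big(\frac p{1-\beta}\Big)>\sigma_1,\qquad(1-\beta)^2A(\sigma_1)>A(\sigma)-\epsilon .$$
Put $N=n-\lceil\beta n\rceil$ and $\tau=A(\sigma_1)/(k+1)$. Let $J=\{j:\binom Nj\ge e^{\sigma_1N}\}$, an interval of $D$ integers.

*Step 1: many independent small polynomials.* Let $\mathcal C$ consist of the $V\in\mathcal B_N(\sigma_1)$ that are supported on $J$ and have $|V|_k\le e^{-\tau N^2}$. By the pigeonhole principle, this symmetric convex body has volume at least $e^{-o(n^2)}$. Minkowski's second theorem then bounds the product of its successive minima by $e^{o(n^2)}$.

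Theorem 1, applied with parameters slightly larger than $\sigma_1$, shows that the first minimum is at least $e^{-o(n)}$. Hence only $c=o(n)$ of the minima exceed $e^{\beta n}$. The integer points of $e^{\beta n}\mathcal C$ span a rational space $U_0$ of dimension $D-c$.

*Step 2: filling the missing dimensions.* Put $U_{i+1}=U_i+wU_i$. The dimension increases at each step, and $\dim U_i\le D+i$. So for some $i\le c$ it increases by exactly one. Write $U=U_i$ and $u=\dim U\ge D-c+i$.

Impose on $G_1\in U$ the conditions $wG_1\in U,\dots,w^{u-1}G_1\in U$ in turn. Each is at most one linear condition, because $U$ has codimension one in $U+wU$. So some nonzero $G_1$ satisfies them all, and $U$ is spanned by $G_1,wG_1,\dots,w^{u-1}G_1$.

Up to a scalar, $G_1=w^{j_1}G$ with $G\in\mathbb Z[w]$ primitive and $G(0)\ne0$. Comparing supports gives $j_1\ge\min J$ and $(j_1-\min J)+\deg G\le c$. Thus $U/G$ contains $w^j$ for all $j\in J$ at distance more than $c$ from the ends of $J$. In particular, it contains $w^j$ for $\lfloor pn\rfloor\le j\le\lfloor pn\rfloor+k$. By Gauss's lemma, $U/G$ has a basis of integer polynomials $E=w^lV/G$ with $l\le c$ and $V\in e^{\beta n}\mathcal C$.

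*Step 3: the size of $E$.* Fix $w\ne0$ and consider the Poisson average at $w$ over the circle of radius $(1+\beta)|w|$. For $\alpha\ne0$, the average of $\log|\cdot-\alpha|$ is at least $\log|\alpha|+\log\frac\beta{1+\beta}$. Since $|G(0)|\ge1$ and $\deg G=o(n)$, the average of $\log|G|$ is at least $-o(n)$. Subharmonicity of $\log|E|$ gives
$$|E(w)|\le e^{2\beta n-\sigma_1N+o(n)}(1+|w|)^n .$$
By Cauchy's estimate and the choice of $\beta$, we have $(n+1)E\in\frac12\mathcal B_n(\sigma)$ for large $n$.

Since $G$ divides an integer polynomial of height $e^{O(n)}$, its own height is at most $e^{O(n)}$. So, for every fixed $\beta'>0$ and large $n$, it belongs to $K_{\lceil\beta'n\rceil}(-C/\beta')$ with $C$ independent of $\beta'$. Theorem 1 with $k=0$ gives $|G(\xi)|\ge e^{-o(n^2)}$. The quotient rule now yields
$$|E|_k\le e^{-\tau N^2+o(n^2)}.\tag{9}$$

*Step 4: rounding.* Let $F_1$ be the combination of the powers $w^j$, $\lfloor pn\rfloor\le j\le\lfloor pn\rfloor+k$, with $|F_1-F|_k=0$. Its coefficients are at most $n^{O(1)}e^{\eta n}\xi^{-pn}$. For these $j$ we have $\binom nj\xi^j\ge n^{-O(1)}e^{nH_\infty}$. Since $\sigma+\eta<H_\infty$, it follows that $F_1\in\frac12\mathcal B_n(\sigma)$.

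Expand $F_1$ in the basis of polynomials $E$ and round its coordinates to integers. The result $P$ lies in $K_n(\sigma)$, and (9) gives the required bound on $|P-F|_k$. ∎

## Appendix E: Proof of Theorem 2 and Corollary 1

The map $p\mapsto\xi$ preserves null sets. By relabeling the public symbols, we may assume $p<\frac12$. Then $\xi<1$ and $q^n=e^{-nH_\infty}$.

### 1) Converse

Take an encoder attaining $\Delta=\Delta_k$. We may assume $\Delta\le1$. By (1), each of $\log M-H(\mathbf z)$, $H(\mathbf z|\mathbf y^n)$ and $\rho\Lambda$ is at most $\Delta$.

Let $\varphi(y)$ be the likeliest message given $\mathbf y^n=y$. Then $\mathbf P(\mathbf z\ne\varphi(\mathbf y^n))\le H(\mathbf z|\mathbf y^n)\le\Delta$. By Pinsker's inequality, every cell $C=\varphi^{-1}(l)$ satisfies
$$|\mathbf P(C)-1/M|=O(\sqrt\Delta).\tag{10}$$

Suppose that $k\ge1$ and $|S|\le k$. The law of $(\mathbf x_S,\mathbf z)$ is within $O(\sqrt\Delta)$ of the product of the law of $\mathbf x_S$ and the uniform law. Also,
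$$\mathbf E\Big\{\prod_{i\in S}\frac{\mathbf x_i-\pi_0}{\pi_1-\pi_0}\ \Big|\ \mathbf y^n\Big\}=\prod_{i\in S}\mathbf y_i .$$
Hence each summand on the left of (2) is $O(\sqrt\Delta)$ for $s\le k$. For every $k\ge0$ we conclude that
$$|W_C-T|_k\le e^{O(n)}\sqrt\Delta .$$

Let $N_{C,j}$ count the strings of weight $j$ in $C$. The quantity $\sum_jN_{C,j}/\binom nj$ sums to $n+1$ over the $M$ cells. So some cell has $N_{C,j}\le(n+1)\binom nj/M$ for all $j$. For this cell, $W_C\in K_n(\sigma)$ for every fixed $\sigma<R$ and large $n$. Lemma 2, with $\sigma\uparrow R$, proves (i).

### 2) Achievability for $k\le1$

Fix $\sigma\in(R,H_\infty)$ and $\epsilon>0$, and put
$$\omega=\exp\Big(-\Big(\frac{A(\sigma)}{k+1}-\epsilon\Big)n^2\Big).$$
Group the strings into orbits under cyclic shifts. If there are $O$ orbits of a given weight and size, give $\lfloor lO/M\rfloor-\lfloor(l-1)O/M\rfloor$ of them to cell $l$. Let $F_l$ be the enumerator of the first $l$ cells minus $lT$. Its coefficients are at most $n^2$ in modulus, and $F_0=F_M=0$.

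Lemma 3 gives $P_l\in K_n(\sigma)$ with $|F_l-nP_l|_k\le n\omega$. We take $P_0=P_M=0$. Change the number of orbits of size $n$ and weight $j$ in cell $l$ by the $j$th coefficient of $P_{l-1}-P_l$. The totals are preserved.

The new numbers are nonnegative. Indeed, a change occurs only if $\binom nj\ge e^{\sigma n}$. In that case at most $ne^{nh(j/n)/2}\le\frac12\binom nj$ strings of weight $j$ lie in shorter orbits. So each cell initially holds at least
$$\frac1{2nM}\binom nj-1\ge2e^{-\sigma n}\binom nj$$
full orbits of that weight. We obtain a partition into shift-invariant cells with
$$W_{C_l}-T=(F_l-nP_l)-(F_{l-1}-nP_{l-1}),\qquad|W_{C_l}-T|_k\le2n\omega .$$

Let $\mathbf z$ be the cell containing $\mathbf y^n$. By shift invariance, the summands in (2) are equal for each $s\le1$. Hence each summand with $s\le k$ is at most $e^{O(n)}\omega$ in modulus. Bounding relative entropy by the $\chi^2$ divergence gives
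$$\log M-H(\mathbf z)+I(\mathbf y_S;\mathbf z)\le e^{O(n)}\omega^2\qquad(|S|\le k).\tag{11}$$
For $k=1$, we have $I(\mathbf x_i;\mathbf z)\le I(\mathbf y_i;\mathbf z)$, so $\Delta_1\le e^{O(n)}\omega^2$.

For $k=0$, the $j$th coefficient of $W_{C_l}-T$ is at most $2n^2+2ne^{-\sigma n}\binom nj$ in modulus. By (2) with $s=1$,
$$|\mathbf P(\mathbf y_i=1,\mathbf z=l)-p/M|\le n^{O(1)}(q^n+e^{-\sigma n})=o(1/M).$$
So the posterior of every $\mathbf x_i$ converges uniformly to its prior. By Assumption 1, the best guess is eventually the blind one, and $\Lambda=0$. Thus $\Delta_0\le e^{O(n)}\omega^2$.

Letting $\sigma\downarrow R$ and $\epsilon\downarrow0$ proves (ii) for $k\le1$.

### 3) Achievability for $M=2$ and $k\ge2$

Put $(n)_k=n(n-1)\cdots(n-k+1)$. We use the following consequence of the theorem of Kuperberg, Lovett and Peled on designs [24]. There is a constant $c_k$ such that, for large $n$, whenever $k\le j\le n$, $(n)_k$ divides $N$ and $\min\{N,\binom nj-N\}\ge n^{c_k}$, there is a $k$-design consisting of $N$ distinct $j$-subsets of $\{1,\dots,n\}$.

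Fix $0<\sigma<H_\infty/3$ and define $\omega$ as above. If $\binom nj\ge e^{\sigma n}$, let $N_j$ be a multiple of $(n)_k$ nearest to $\frac12\binom nj$. Otherwise let $N_j=0$. Apply Lemma 3, with $\eta=2\sigma$, to
$$F=\frac1{(n)_k}\Big(\sum_jN_jw^j-T\Big).$$
Subtract from each $N_j$ the $j$th coefficient of $(n)_kP$. This leaves the zero values unchanged, and alters the others by a relative amount $o(1)$.

For each $j$ with $N_j>0$, choose a $k$-design with $N_j$ blocks of size $j$. Let $C$ be the set of indicator strings of all these blocks. Then $|W_C-T|_k\le(n)_k\omega$, and the same holds for the complement of $C$.

By the design property, the summands in (2) are equal for each $s\le k$. Inclusion–exclusion and the $\chi^2$ bound again give (11). Since $I(\mathbf x_S;\mathbf z)\le I(\mathbf y_S;\mathbf z)$, we get $\Delta_k\le e^{O(n)}\omega^2$. Letting $\sigma,\epsilon\downarrow0$ completes the proof of Theorem 2.

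### 4) The corollary

The partition in part 2) with $k=0$ gives the upper bound. For the lower bound, every partition has a cell with $W_C\in K_n(\sigma)$, for any fixed $\sigma<R$ and large $n$, as in part 1). Apply Lemma 2 with $k=0$, together with (2). ∎

## Appendix F: Proof of Theorem 3

For the upper bound, take a Stackelberg encoder, a one-to-one public decoder, and a private decoder that always outputs the prior. A deviation by the receiver gains at most $\Lambda\le\Delta_k/\rho$. The encoder cannot affect $L$, so its deviations gain at most $\log M-I(\mathbf y^n;\mathbf z)\le\Delta_k$.

For the lower bound, consider an $\varepsilon$-Nash equilibrium with a one-to-one public decoder. The receiver's condition gives $L\le L_0-\Lambda+\varepsilon$. Hence
$$J^e\le\log M+\rho L_0-\Delta_k+\rho\varepsilon .$$

Let $\varphi$ be the partition from Appendix E, part 2), with $k=0$. By (11) and Theorem 2(i), its parameters can be chosen so that $\log M-H(\varphi(\mathbf y^n))\le\Delta_k/2$ for large $n$. This uses $k\ge1$.

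Suppose the encoder deviates to $\varphi$ followed by a fixed permutation of the messages. For every permutation, $I(\mathbf y^n;\hat{\mathbf y})=H(\varphi(\mathbf y^n))$. Averaged over all permutations, the message is independent of $\mathbf x^n$, so the average loss is at least $L_0$. Some permutation therefore earns at least $\log M+\rho L_0-\Delta_k/2$. The encoder's condition now gives $(1+\rho)\varepsilon\ge\Delta_k/2$. ∎

## References

[1] P. A. Stavrou, S. Sarıtaş, and M. Skoglund, "Privacy signaling games with binary alphabets," arXiv:2111.05947, 2021.

[2] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, 1982.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[4] F. Farokhi and G. Nair, "Privacy-constrained communication," *IFAC-PapersOnLine*, vol. 49, no. 22, 2016.

[5] E. Kazıklı, S. Gezici, and S. Yüksel, "Quadratic privacy-signaling games and the MMSE information bottleneck problem for Gaussian sources," arXiv:2005.05743.

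[6] C. Schieler and P. Cuff, "Secrecy is cheap if the adversary must reconstruct," arXiv:1205.3853, 2012.

[7] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[8] S. Vembu and S. Verdú, "Generating random bits from an arbitrary source: Fundamental limits," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[9] M. Hayashi, "Tight exponential analysis of universally composable privacy amplification and its applications," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] L. Yu and V. Y. F. Tan, "Simulation of random variables under Rényi divergence measures of all orders," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky, "The bit extraction problem or t-resilient functions," in *Proc. FOCS*, 1985.

[12] V. G. Sprindžuk, *Mahler's Problem in Metric Number Theory*. American Mathematical Society, 1969.

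[13] V. Bernik, D. Kleinbock, and G. A. Margulis, "Khintchine-type theorems on manifolds: The convergence case for standard and multiplicative versions," *Int. Math. Res. Not.*, 2001.

[14] V. Beresnevich, V. Bernik, and F. Götze, "The distribution of close conjugate algebraic numbers," *Compositio Math.*, vol. 146, 2010.

[15] Yu. V. Nesterenko, "An order function for almost all numbers," *Math. Notes*, vol. 15, 1974.

[16] Y. Bugeaud, *Approximation by Algebraic Numbers*. Cambridge University Press, 2004.

[17] T. Bénard and W. He, "Multislicing and effective equidistribution for random walks on some homogeneous spaces," arXiv preprint, 2024.

[18] V. Beresnevich and S. Velani, "An inhomogeneous transference principle and Diophantine approximation," *Proc. London Math. Soc.*, vol. 101, 2010.

[19] H. Davenport and W. M. Schmidt, "Approximation to real numbers by algebraic integers," *Acta Arith.*, vol. 15, 1969.

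[20] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[21] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[22] E. H. Lieb, "Gaussian kernels have only Gaussian maximizers," *Invent. Math.*, vol. 102, 1990.

[23] J. Bennett, N. Bez, T. C. Flock, and S. Lee, "Stability of the Brascamp–Lieb constant and applications," *Amer. J. Math.*, vol. 140, 2018.

[24] G. Kuperberg, S. Lovett, and R. Peled, "Probabilistic existence of regular combinatorial structures," *Geom. Funct. Anal.*, vol. 27, 2017.
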